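\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BU}{\mathbb{U}}
\newcommand{\BD}{\mathbb{D}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\pf}{\emph{\textbf{Proof:}} }
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\title{Deadbeat Robust MPC with Ellipsoidal Constraints in Fixed Dimension: Exponential Second-Order Cone Size, Quasi-Polynomial Semidefinite Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online Deadbeat Robust Model Predictive Control (DRMPC) requires a Minkowski sum of $M$ polytopes, with $p$ variable vertices each, to lie in a constraint set. It imposes this containment by $p^M$ constraints. This paper examines how far that number can be lowered by an exact reformulation with auxiliary variables, if the constraint set is an ellipsoid of dimension $n\geq2$. In second-order cone form, it cannot be lowered at all: the containment needs $p^M$ cones, regardless of their dimensions and of the number of linear inequalities. For fully actuated systems with a ball as the state constraint and no input constraints, the complete DRMPC feasible set with prediction horizon $N$ needs $(N-M)p^{M-1}$ cones. In semidefinite form, the exponential growth disappears in every fixed dimension. An exact formulation of size $\exp(O(p\log^4(pM)))$ is constructed for fixed $n$, which is quasi-polynomial in $M$ for fixed $p$. For $n=2$, size $O(p^2M^2)$ suffices.
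\end{abstract}

\section{Introduction}

Deadbeat Robust Model Predictive Control (DRMPC) was proposed by Schildbach \cite{Sch} for linear systems with a polytopic disturbance set. Each of the $p$ disturbance vertices is assigned an input sequence that cancels it in $M$ steps. In Online DRMPC, these sequences are decision variables, and the constraints are imposed for all $p^M$ combinations of vertices. This factor is identified in \cite{Sch} as the main computational obstacle, even for small state dimensions. The remedy proposed there is to fix the sequences offline, which shrinks the region of attraction.

The question considered here is whether the factor $p^M$ can be removed while keeping exactly the same feasible set. For polyhedral constraints, this is known to be possible. DRMPC, however, admits general convex constraints. The most common non-polyhedral ones are ellipsoids, such as Euclidean bounds on a thrust, a current, or a position error.

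\subsection*{Literature Review}

Parameterized Tube MPC \cite{PTMPC} also superposes vertex responses. It handles a linear constraint by bounding the contribution of each summand separately, which takes $pM+1$ inequalities. An ellipsoid can be treated in this way only approximately, through an inscribed polytope. For sums of segments, the standard semidefinite condition is approximate as well \cite{Nes}.

In fixed dimension, a Minkowski sum has polynomially many vertices \cite{GS}. Violated constraints can therefore be found in polynomial time, as is exploited for Wasserstein barycenters in \cite{AB}. Which combinations are vertices depends on the decision variables, however, so no small conic program follows. Indeed, the matching polytope admits polynomial-time separation, but by a recent preprint it has only exponentially large semidefinite formulations \cite{Match}.

Lower bounds for conic formulations rest on the factorization theorem of \cite{GPT}. Fawzi \cite{Faw} and Saunderson \cite{Sau} use the facial structure of second-order cones to show that certain sets have no such formulation at all. Exponential bounds for combinatorial problems are proved in \cite{FP,BI}. For second-order cones, they bound the total size, including the linear inequalities and the dimensions of the cones.

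The general tools for upper bounds are the hierarchies of \cite{SA,Las}. For quadratic forms in $M$ sign variables, sums of squares of polynomials of degree $\lceil M/2\rceil$ are sufficient \cite{FSP} and in general necessary \cite{Lau}. The resulting size is still exponential.

\subsection*{Contributions}

First, the enumeration used by DRMPC is shown to be optimal among second-order cone formulations of the containment in an ellipsoid of dimension $n\geq2$. Not one of the $p^M$ cones can be saved (Section \ref{Sec:SOC}). A similar bound follows for the complete DRMPC problem of a fully actuated system.

Second, exact semidefinite formulations are given (Section \ref{Sec:SDP}). Their size is polynomial for $n=2$, and quasi-polynomial in $M$ for any fixed $n$ and $p$. The latter is the main result. It rests on a new positivity certificate (Section \ref{Sec:Cert}), which also shows that degree $O(\log^3M)$ suffices to maximize a convex quadratic function of fixed rank over $M$ binary variables.

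\section{Background and Terminology}

\subsection{Basic Terminology and Notation}

Let $[p]\triangleq\{1,\dots,p\}$, with $p\geq2$. The norm $\|\cdot\|$ is Euclidean, $\BB(c,r)$ is a closed ball, and $\log$ has base $2$. Constants in $O(\cdot)$ depend only on the dimension of the constraint set.

\subsection{Online DRMPC}

Consider the system $x_{k+1}=Ax_k+Bu_k+d_k$, where $d_k$ lies in a polytope $\BD\ni0$ with vertices $d^{(1)},\dots,d^{(p)}$. Online DRMPC selects a nominal trajectory $(x_{k|0},u_{k|0})$ from the current state to $x_{N|0}=0$, within the constraint sets $\BX$ and $\BU$. For each $i\in[p]$, it also selects an undisturbed trajectory $(z_j^{(i)},w_j^{(i)})$ from $z_0^{(i)}=d^{(i)}$ to $z_M^{(i)}=0$. The tightened state constraints are
\begin{equation}\label{Equ:Tight}
x_{k|0}+\sum_{j=0}^{\min\{k,M\}-1}z_j^{(i_j)}\in\BX
\end{equation}
for all $k\in[N]$ and all $i_0,\dots,i_{M-1}\in[p]$. The input constraints are analogous.

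For an ellipsoid, the nominal term can be absorbed into the first summand. An affine change of coordinates then gives the following condition.

\begin{definition}[containment set]
Let $\Omega=[p_1]\times\dots\times[p_M]$. For an array $v$ of vertices $v_j^{(i)}\in\BR^n$ and $s\in\Omega$, put $v(s)\triangleq\sum_jv_j^{(s_j)}$. The \textbf{containment set} is
\begin{equation*}
\CC\triangleq\{v\mid\|v(s)\|\leq1\ \ \forall\,s\in\Omega\}\;.
\end{equation*}
Outside of Section \ref{Sec:SOC}, all $p_j$ are equal to $p$.
\end{definition}

\subsection{Exact Formulations}

\begin{definition}[exact formulation]
An \textbf{exact formulation} represents a set as an affine image of $K\cap L$, where $L$ is an affine space and $K$ is a product of cones. Its \textbf{size} is $\dim K$. In a \textbf{second-order cone formulation}, the factors are half-lines and Lorentz cones $\{(\tau,y)\mid\|y\|\leq\tau\}$ of any dimensions $\geq3$. In a \textbf{semidefinite formulation}, they are cones of positive semidefinite matrices.
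\end{definition}

A convex quadratic inequality corresponds to one Lorentz cone. Note that the vertices remain variables of the formulation, so any cost or further constraint may be placed on them.

\section{Second-Order Cone Formulations}\label{Sec:SOC}

\subsection{Lower Bound}

\begin{theorem}[one cone per combination]\label{The:SOC}
Let $n\geq2$. Every exact second-order cone formulation of $\CC$ has at least $|\Omega|=p_1\cdots p_M$ Lorentz cones. The same holds for every convex set that agrees with $\CC$ near an array $v^\circ$ in which all vertices of the first summand equal one unit vector $e$ and all other vertices are zero.
\end{theorem}

\pf Linear constraints cost no Lorentz cones. Hence it suffices to treat $n=2$ and the intersection of $\CC$ with a small box around $v^\circ$. Replace $K$ by its smallest face containing $K\cap L$. This adds no Lorentz cones and makes the formulation strictly feasible. By conic duality, as in \cite{GPT}, each $s\in\Omega$ and each unit vector $u$ have multipliers $\phi_i(s,u)$ in the factors $K_i$ such that
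\begin{equation*}
1-u\tp v(s)=\sum_{i=1}^{q}\phi_i(s,u)\tp\psi_i
\end{equation*}
whenever $\psi\in K\cap L$ is mapped to $v$. The constant term is counted as one more half-line.

\emph{Step 1: Choice of a normal.} On a short arc around $e$, uncountably many $u$ share the same set of pairs $(i,s)$ with $\phi_i(s,u)=0$. The graph of the multipliers over these $u$ is an uncountable subset of a Euclidean space, so it has a non-isolated point. This gives $u_k\to u_0$, with $u_k\neq u_0$, along which all multipliers converge. Rotate such that $u_0=(0,1)$. Then $u_k$ is a positive multiple of $(t_k,1)$ with $0\neq t_k\to t_0=0$. After rescaling,
\begin{equation}\label{Equ:Fac}
\sqrt{1+t_k^2}-(t_k,1)\,v(s)=\sum_i\phi_i^k(s)\tp\psi_i\quad\forall\,k\geq0\;.
\end{equation}
Here $\phi_i^k(s)\to\phi_i^0(s)$, and $\phi_i^0(s)=0$ implies $\phi_i^k(s)=0$.

\emph{Step 2: Combinations served by a cone.} Suppose that $\phi_i^0(s)\neq0$ is orthogonal to a unit vector in $K_i$. Then $K_i$ is a Lorentz cone and this vector, denoted by $e_i(s)$, is unique. Along a subsequence, all limits
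\begin{equation*}
g_i(s)\triangleq\lim_{k\to\infty}\phi_i^k(s)\tp e_i(s)/t_k^2\in[0,\infty]
\end{equation*}
exist. Let $\Omega_i$ contain those $s$ for which $e_i(s)$ is defined and $0<g_i(s)<\infty$. There is a $c\in(0,1)$ such that
\begin{equation}\label{Equ:Low}
g_i(s)\leq1/c\;,\qquad\phi_i^k(s)\tp e_i(s')\geq c\,t_k^2
\end{equation}
for all $i$, all $s,s'\in\Omega_i$, and all large $k$. For $e_i(s')=e_i(s)$, this follows from $g_i(s)>0$. Otherwise the inner product has a positive limit.

\emph{Step 3: A test array.} Fix $s^\circ\in\Omega$ and put $\varepsilon=c^2/(5q)$. Set the vertices selected by $s^\circ$ to zero. Set each other vertex to $(1-\varepsilon)(\tau,-\tau^2/2)$, with its own number $\tau$ from far out in the sequence $(t_k)$. Choose these numbers such that any two differ in modulus by a factor of at least $4/\varepsilon$. Finally, add $u_0$ to all vertices of the first summand.

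For $s\neq s^\circ$, write $v(s)=(\alpha,1-\beta)$, and let $\tau$ be the number of largest modulus selected by $s$. Summing geometric series gives
\begin{gather*}
\alpha\tau\geq(1-\tfrac32\varepsilon)\tau^2\;,\qquad\alpha^2\leq(1-\varepsilon)(1-\tfrac12\varepsilon)\tau^2\;,\\
(1-\varepsilon)\tau^2\leq2\beta\leq\tau^2\;.
\end{gather*}
Thus $\|v(s)\|^2\leq1-\varepsilon(1-\varepsilon)\tau^2/2+\tau^4/4\leq1$. The array is feasible and has a preimage $\psi$. Moreover, the left side of \eqref{Equ:Fac} is at most $2\varepsilon\tau^2$ at $t_k=\tau$.

For $s=s^\circ$, the left side is $\sqrt{1+t_k^2}-1$, which vanishes for $k=0$. Hence each term on the right is either zero for all $k$, or it has $\psi_i=\lambda_ie_i(s^\circ)$ with $\lambda_i>0$. Division by $t_k^2$ yields $\sum\lambda_ig_i(s^\circ)=1/2$. So there is an $i$ with $s^\circ\in\Omega_i$ and $\lambda_i\geq c/(2q)$. If $\Omega_i$ contained another $s$, then \eqref{Equ:Fac} and \eqref{Equ:Low} would give $2\varepsilon\geq c^2/(2q)$, which is false. Therefore every $s^\circ$ has a Lorentz cone with $\Omega_i=\{s^\circ\}$.\eop

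\subsection{Consequence for Online DRMPC}

\begin{corollary}[complete problem]\label{The:Full}
Let $n\geq2$, $B=I$, $\BU=\BR^n$, $\BX=\BB(0,1)$, and $N>M$, and let $\BD$ lie in the interior of $\BX$. For any $A$ and any initial state, every exact second-order cone formulation of the feasible decisions of Online DRMPC has at least $(N-M)p^{M-1}$ Lorentz cones.
\end{corollary}

\pf The states $x_{1|0},\dots,x_{N-1|0}$ and $z_1^{(i)},\dots,z_{M-1}^{(i)}$ are free and determine the inputs. Let $d^{(1)}=\varrho e$, $\|e\|=1$, be a vertex of largest norm. Fix $x_{k|0}=0$ for $1\leq k<M$. Consider the point with $x_{k|0}=(1-\varrho)e$ for $M\leq k<N$ and $z_j^{(i)}=0$ for $j\geq1$. There, all constraints are strict except for \eqref{Equ:Tight} with $M\leq k<N$ and $i_0=1$. These form a containment set whose first summand has the $N-M$ vertices $x_{k|0}+d^{(1)}$. Theorem \ref{The:SOC} applies.\eop

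For comparison, the formulation in \cite{Sch} has at most $N(p^M+1)$ cones in this case.

\section{Semidefinite Formulations}\label{Sec:SDP}

An array $v$ is now also read as an $n\times pM$ matrix. Then $v(s)=v\chi(s)$, where $\chi(s)\in\{0,1\}^{pM}$ marks the columns $(j,s_j)$. The inequality $Y\succeq v\tp v$ is a linear matrix inequality (LMI) of order $pM+n$, by the Schur complement.

\subsection{Planar Constraints}

Let $n=2$. Call an array $y$ \emph{certified} if there exist $Y\succeq y\tp y$ and scalars $\alpha_{jk}^{(i)},\beta_j$ with $\sum_j\beta_j\leq1$ and
\begin{subequations}\label{Equ:Pair}\begin{align}
2Y_{(j,i),(k,l)}&\leq\alpha_{jk}^{(i)}+\alpha_{kj}^{(l)}&&\forall\,j<k,\ i,\ l\;,\\
Y_{(j,i),(j,i)}&\leq\beta_j-\textstyle\sum_{k\neq j}\alpha_{jk}^{(i)}&&\forall\,j,\ i\;.
\end{align}\end{subequations}

\begin{theorem}[planar formulation]\label{The:Plane}
For $n=2$, $v\in\CC$ if and only if, for each of the four matrices $S=\mathrm{diag}(\pm1,\pm1)$, there is a certified array $y\geq Sv$ (entrywise). This is an exact formulation of size $O(p^2M^2)$.
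\end{theorem}

\pf Summing \eqref{Equ:Pair} shows that certified arrays belong to $\CC$. For given $s$, choose $S$ with $Sv(s)\geq0$. Then $0\leq Sv(s)\leq y(s)$, so $\|v(s)\|\leq1$.

Conversely, let $v\in\CC$. Choose $y_j^{(i)}\geq Sv_j^{(i)}$ as a Pareto-maximal point of the convex hull of $Sv_j^{(1)},\dots,Sv_j^{(p)}$. Then $y\in\CC$ by convexity. The vertices of each summand can be ordered such that their first coordinates do not decrease and their second coordinates do not increase.

The rest is the standard argument for supermodular labeling problems \cite{Wer}. Put $Y=y\tp y$ and minimize $\sum_j\beta_j$ subject to \eqref{Equ:Pair}. The dual linear program maximizes
\begin{equation*}
\textstyle\sum_j\mathrm{E}\|y_j\|^2+2\sum_{j<k}\mathrm{E}\,y_j\tp y_k
\end{equation*}
over a distribution for each random vertex $y_j$ and a coupling for each pair. By the rearrangement inequality, the quantile couplings are optimal in both coordinates. They all arise from one uniform random variable. The optimal value is thus an average of values $\|y(s)\|^2\leq1$.\eop

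\subsection{Constraints of Any Fixed Dimension}

For $n\geq3$, Pareto-maximal points have no such order, and a different certificate is used.

\begin{definition}[certificate cone]
A function on $\Omega$ is \textbf{separable} if it has the form $\sum_jg_j(s_j)$. The cone $\CK_k$ consists of all sums of functions $\mathbf{1}_Eg^2$, where $g$ is separable and $E\subseteq\Omega$ is given by prescribing at most $k$ entries of $s$.
\end{definition}

Every non-negative separable function lies in $\CK_0$, since it is a non-negative combination of $1$ and the indicators of $\{s_j=i\}$.

\begin{theorem}[certificates]\label{The:Cert}
For each $n$ there is a constant $C_n$ with the following property. If $g$ is separable, $v$ is an array in $\BR^n$, and the function $g(s)-\|v(s)\|^2$ is non-negative on $\Omega$, then it lies in $\CK_k$ for $k=\lceil C_n\,p\log^3(pM)\rceil$.
\end{theorem}

The proof is given in Section \ref{Sec:Cert}. Note that $\mathbf{1}_Eg^2=(\mathbf{1}_Eg)^2$, and that $k$ does not depend on the numerical values in $g$ and $v$.

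\begin{theorem}[quasi-polynomial formulation]\label{The:SDP}
For fixed $n$, the set $\CC$ has an exact semidefinite formulation of size $\exp(O(p\log^4(pM)))$.
\end{theorem}

\pf Take $k$ from Theorem \ref{The:Cert}. Impose $Y\succeq v\tp v$ and
\begin{equation}\label{Equ:SDP}
1-\chi(s)\tp Y\chi(s)=\sum_E\mathbf{1}_E(s)\,\chi(s)\tp Q_E\chi(s)
\end{equation}
for all $s$, with one matrix $Q_E\succeq0$ for each of the at most $(pM+1)^k$ sets $E$. These conditions imply $v\in\CC$. If $v\in\CC$, they can be met with $Y=v\tp v$ by Theorem \ref{The:Cert}. Both sides of \eqref{Equ:SDP} have degree at most $k+2$ in the indicators of $\{s_j=i\}$, $i<p$. Comparing coefficients thus takes at most $(pM+1)^{k+2}$ linear equations.\eop

\begin{remark}[application to DRMPC]
Theorem \ref{The:SDP} applies to each prediction step separately. For any fixed system, and fixed intersections $\BX,\BU$ of finitely many ellipsoids and half-spaces, the constraints of Online DRMPC thus have an exact formulation of size $N\exp(O(p\log^4(pM)))$. The feasible decisions are unchanged, and so are the region of attraction and the optimal inputs.
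\end{remark}

\section{Construction of the Certificates}\label{Sec:Cert}

The difficulty is that the function in Theorem \ref{The:Cert} may have many zeros, so no approximation error is tolerated. The proof first creates a small margin by a case distinction on a few entries of $s$. Unbiased sampling then amplifies this margin. The amplified margin pays for splitting the problem into a fine and a coarse part, each with fewer vertices.

\subsection{Instances and Reductions}

Consider affine functions $\ell_0$ and $\ell_{j,i}$ on $\BR^n$. The $\ell_{j,i}$, $i\in[p]$, are called the \emph{pieces} of summand $j$. Put
\begin{gather*}
P(t)\triangleq\tfrac12\|t\|^2-\ell_0(t)\;,\quad h_j\triangleq\max_i\ell_{j,i}\;,\quad h\triangleq\textstyle\sum_jh_j\;,\\
\Phi(\ell)\triangleq\min_t\,(P-\ell)(t)=-(\ell_0+\ell)(0)-\tfrac12\|\nabla(\ell_0+\ell)\|^2
\end{gather*}
for affine $\ell$. The \emph{value} is $f(s)\triangleq\Phi(\sum_j\ell_{j,s_j})$, and the \emph{gap} is $G\triangleq P-h$. With $y(s)\triangleq\nabla(\ell_0+\sum_j\ell_{j,s_j})$,
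\begin{equation}\label{Equ:Gap}
G(t)=\min_s\,\bigl\{f(s)+\tfrac12\|t-y(s)\|^2\bigr\}\;.
\end{equation}
Hence $f\geq0$ if and only if $G\geq0$. In this case, the data are called an \textbf{instance}. Half the function in Theorem \ref{The:Cert} is the value of the instance with $\ell_0=0$ and $\ell_{j,i}(t)=t\tp v_j^{(i)}-g_j(i)/2$.

By \eqref{Equ:Gap}, $\sqrt{2G}$ is $1$-Lipschitz. On each cell of the arrangement of the at most $p^2M$ hyperplanes $\{\ell_{j,i}=\ell_{j,i'}\}$, a single $s$ attains the minimum. So there is a finite set $\CY$ with
\begin{equation}\label{Equ:Y}
G(t)\geq\tfrac12\,\mathrm{dist}(t,\CY)^2\;,\quad\log|\CY|=O(\log(pM))\;.
\end{equation}

\begin{definition}[reduction]
An instance \textbf{reduces with $q$ queries} to finitely many instances with values $f_e$ if
\begin{equation*}
\textstyle f-\sum_e\pi_e\mathbf{1}_{E_e}f_e\in\CK_q\;,
\end{equation*}
where $\pi_e\geq0$ and each $E_e$ prescribes at most $q$ entries of $s$.
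\end{definition}

The query terminology follows \cite{KLW}. If all $f_e$ lie in $\CK_k$, then $f\in\CK_{k+q}$. Reductions can be composed adaptively, and their queries add up along each branch.

The simplest reduction is to \emph{fix} a summand $j$, with one query. On the branch $s_j=i$, all its pieces are replaced by $\ell_{j,i}$. This increases the gap by $h_j-\ell_{j,i}\geq0$.

\subsection{Sparse Weights}

The value is unchanged if $t$ is translated, or if an affine function is moved from all pieces of a summand to $\ell_0$. An instance can thus be \emph{centered} at any point. This point becomes the origin, each summand has the zero function as a piece, and all pieces satisfy $\ell(0)\leq0$. The \emph{scale} of a piece is then
\begin{equation*}
\sigma(\ell)\triangleq\min\bigl\{-\ell(0)/\|\nabla\ell\|\,,\;M\|\nabla\ell\|\bigr\}\;,
\end{equation*}
with $\sigma(\ell)=0$ if $\nabla\ell=0$. It satisfies
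\begin{equation}\label{Equ:Scale}
\ell(t)\leq\|\nabla\ell\|\,(\|t\|-\sigma(\ell))\;.
\end{equation}
Let $m_j(r)$ be the largest $\|\nabla\ell\|$ among the pieces of summand $j$ with scale at most $r$. Put $\Gamma\triangleq16n^2+1$.

\begin{lemma}[total slope]\label{The:Slope}
In a centered instance, let the origin minimize $G$, or let $2G(0)\leq r^2$. Then
\begin{equation}\label{Equ:Slope}
\textstyle\sum_jm_j(r)\leq\Gamma r\;.
\end{equation}
In the first case, also $h(t)\leq\|t\|^2/2$ and $\sigma(\ell)\geq\|\nabla\ell\|/2$.
\end{lemma}

\pf Note that $P\geq G\geq0$ and $P(0)=G(0)$. In the first case, $P=G(0)+\|t\|^2/2$, so $h\leq\|t\|^2/2$. Evaluating $\ell\leq h$ at $t=\nabla\ell$ gives the bound on $\sigma(\ell)$. In the second case, $h\leq P\leq(\|t\|+r)^2/2$. In both cases, $h(t)\leq16n^2r^2$ for $\|t\|=4nr$.

Select a piece attaining each $m_j(r)$. Those with $M\|\nabla\ell\|\leq r$ contribute at most $r$. The others have $\ell(0)\geq-r\|\nabla\ell\|$; let $S$ be their contribution. For some signed coordinate vector $u$, the positive parts of their $u\tp\nabla\ell$ sum to at least $S/(2n)$. Hence $h(4nru)\geq2rS-rS$, and $S\leq16n^2r$.\eop

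The next lemma is a Carath\'eodory-type sparsification.

\begin{lemma}[sparse weights]\label{The:Sparse}
In a centered instance, let $g_j=\max_ic_{j,i}\ell_{j,i}$ with $c_{j,i}\in[0,1]$. Let $q\geq1$ radii satisfying \eqref{Equ:Slope} be given. There is a finitely valued random vector $\omega\in[0,M]^M$ with $\mathrm{E}\,\omega_j=1$ for all $j$, such that every realization has $O(q)$ non-zero entries and satisfies
\begin{equation*}
\textstyle\sum_j\omega_jm_j(r)\leq\Gamma r\;,\qquad\bigl|\sum_j(\omega_j-1)g_j\bigr|\leq2^{-17}r^2
\end{equation*}
on $\BB(0,r)$, for each given radius $r$.
\end{lemma}

\pf Take a $(2^{-18}r/\Gamma)$-net of $O(1)$ points in each ball. Require that $\omega\geq0$ reproduces the unweighted sums of the numbers $1$, $m_j(r)$, and $g_j(t)$, for all given radii and net points. These $O(q)$ equations define a polytope that contains the all-ones vector. Write this vector as a convex combination of vertices, each of which has $O(q)$ non-zero entries. By \eqref{Equ:Scale}, $g_j$ is $m_j(r)$-Lipschitz on $\BB(0,r)$. So the error is $2\Gamma r$-Lipschitz, and it vanishes on the net.\eop

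\subsection{Creating a Margin}

\begin{definition}[pinned instance]
An instance is \textbf{$(\mu,a,b)$-pinned} if
\begin{equation*}
G(t)+G(t')\geq\mu\,\delta\min\{\delta,b\}
\end{equation*}
for all $t,t'$ with $\delta\triangleq\|t-t'\|\geq a$.
\end{definition}

\begin{lemma}[ball test]\label{The:Test}
For any instance, $c\in\BR^n$, and $R>0$, there are $O(1)$ summands such that, on each branch after fixing them, the new gap $G'$ satisfies one of the following:

(a) $G'(t)\geq R\|t-c\|/(64M)$ whenever $\|t-c\|\geq R$;

(b) $G'\geq R^2/(64M)$ on $\BB(c,R/64)$.
\end{lemma}

\pf Center at $c$. If $2G(0)\geq R^2$, then (b) holds by the Lipschitz property. Otherwise, cover $\BR^n$ by $O(1)$ closed cones that meet the unit sphere in sets of diameter at most $1/4$. It suffices to obtain, for each cone, either (b) or the inequality (a) within this cone.

Let $r$ be the least norm of a point in the cone with $\|t\|\geq R$ and $G(t)\leq\|t\|^2/32$. Inequality (a) holds for $R\leq\|t\|<r$, and in the entire cone if no such point exists. By the Lipschitz property, $G\leq r^2/8$ at all points of the cone with norm $r$.

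Take one realization $\omega$ from Lemma \ref{The:Sparse}, for $g_j=h_j$ and the radius $r$, and fix the summands in its support. On each branch, $\psi\triangleq\sum_j\omega_j(h_j-\ell_{j,s_j})$ is convex and non-negative. Moreover, $G'\geq H/M$ for $H\triangleq G+\psi\geq0$. On $\BB(0,r)$, $H$ is within $2^{-17}r^2$ of a quadratic function with Hessian $I$.

If $H(0)>r^2/32$, interpolate between $0$ and $64t$, for $\|t\|\leq r/64$. This gives
\begin{equation*}
H(t)\geq\bigl(\tfrac{63}{64}\cdot\tfrac1{32}-\tfrac1{128}-2^{-16}\bigr)r^2\geq r^2/64\;,
\end{equation*}
and (b) holds. Otherwise, let $t$ be a point of the cone with norm $r$. Since $H(t/2)\geq0$, it holds that $H(t)+H(0)\geq(1/4-2^{-15})r^2$. Thus $\psi(t)\geq r^2/16$, while $\psi(0)\leq r^2/32$. Convexity yields $\psi(\tau t)\geq\tau r^2/32$ for all $\tau\geq1$, which proves (a) in the cone.\eop

\begin{lemma}[initial margin]\label{The:Pin}
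Let $\gamma\triangleq2^{-15}/M$ and $0<a\leq b$. By adaptively fixing $O(\log(pM)\log(pMb/a))$ summands, any instance reduces to $(\gamma/16,a,b)$-pinned instances.
\end{lemma}

\pf Fixing only increases $G$, so \eqref{Equ:Y} and all other lower bounds persist. It is first shown that, for any $R>0$, $O(\log(pM))$ ball tests achieve
\begin{equation}\label{Equ:Alt}
\begin{aligned}
&\text{(i)}&&G(t)+G(t')\geq\gamma R\delta\ \text{ whenever }\delta\geq2R\;,\ \text{ or}\\
&\text{(ii)}&&G\geq\gamma R^2\ \text{ everywhere.}
\end{aligned}
\end{equation}
Call $y\in\CY$ \emph{live} if $G<\gamma R^2$ somewhere in $\BB(y,R/128)$. If no point is live, (ii) follows from \eqref{Equ:Y}. Otherwise, a separating ball is chosen as in \cite{HM}. Let $\beta=\beta(n)>0$ be such that a ball of radius $2$ is covered by $1/(2\beta)$ balls of radius $1/256$. Take the least $r\in\{R,2R,4R,\dots\}$ for which some ball $\BB(c,r/128)$ contains at least a fraction $\beta$ of the live points. Apply Lemma \ref{The:Test} to $c$ and $r$.

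In case (b), these points cease to be live. In case (a) with $r=R$, (i) holds, because $t$ or $t'$ has distance at least $\delta/2$ from $c$. In case (a) with $r>R$, all points outside of $\BB(c,2r)$ cease to be live. By the minimality of $r$, they are at least half of the live points. So $O(1+\log|\CY|)$ tests suffice.

Now establish \eqref{Equ:Alt} for $R=a/2,a,2a,\dots$ up to $b$. For $\delta\in[a,b]$, the radius with $2R\leq\delta<4R$ gives $G(t)+G(t')\geq\gamma\delta^2/16$ under either alternative.

It remains to treat $\delta>b$. Call a power of two $R$ \emph{bad} if $G(t)+G(t')<\gamma\delta b/16$ for some pair with $\delta>b$ and $2R\leq\delta<4R$. By \eqref{Equ:Y}, both points are within $\delta/4$ of $\CY$. Hence $R\in(D/6,D]$ for a distance $D$ between points of $\CY$, and there are at most $3|\CY|^2$ bad radii. Establish \eqref{Equ:Alt} for a median bad radius $R$, and note that $b<4R$. Under (i), no radius $\geq R$ remains bad. Under (ii), no radius $\leq R$ remains bad. After $O(\log(pM))$ repetitions, none is left.\eop

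\subsection{Amplifying the Margin}

\begin{lemma}[doubling]\label{The:Double}
There is a $\Lambda=\Lambda(n)\geq1$ with the following property. Let $0<a\leq b$ and $0<\theta=16\mu\leq1$. A $(\mu,a/\Lambda,\Lambda b)$-pinned instance, centered at a minimizer of $G$, reduces with $O(\log(2b/a))$ queries to $(2\mu,4a,b/16)$-pinned instances with gaps $G'\geq G/2$. In these, $\ell_0$ is changed, and each piece $\ell$ is replaced by $(1-\theta\varphi(\sigma(\ell)))\ell$. The function $\varphi$ has values in $[0,1]$ and equals $1$ on $[a,b]$.
\end{lemma}

\pf Put $\varepsilon=2^{-14}$, $\lambda=2^{8\Gamma/\varepsilon}$, and $\Lambda=\Gamma\lambda/\varepsilon$. Let $\varphi$ be $1$ on $[a,b]$, zero outside of $(a/\lambda,\lambda b)$, and affine in the logarithm of its argument in between. Write $c_{j,i}=\varphi(\sigma(\ell_{j,i}))$. Take $\omega$ from Lemma \ref{The:Sparse}, for the radius $\lambda b$ and the radii $2^la/\Lambda\leq2\Lambda b$, $l\geq0$.

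\emph{Step 1: The reduction.} The random affine function
\begin{equation*}
\textstyle\ell^\omega_s\triangleq\sum_j(1-\theta c_{j,s_j})\ell_{j,s_j}+\xi\;,\quad\xi\triangleq\theta\sum_j\omega_jc_{j,s_j}\ell_{j,s_j}
\end{equation*}
has the mean $\sum_j\ell_{j,s_j}$. Therefore
\begin{equation*}
f(s)=\mathrm{E}\,\Phi(\ell_s^\omega)+\tfrac12\mathrm{E}\|\nabla\ell_s^\omega-\mathrm{E}\nabla\ell_s^\omega\|^2\;,
\end{equation*}
and the last term lies in $\CK_0$. For each realization, branch on the entries $s_j$ with $\omega_j\neq0$. Then $\xi$ is known and is added to $\ell_0$. The resulting gap is $G'=P-\xi-h'$, where $h'$ is formed from the new pieces.

\emph{Step 2: Error bounds.} Let $r=\|t\|$. Put $\eta(r)=0$ for $r\leq a/\Lambda$ and $\eta(r)=\varepsilon r\min\{r,\Lambda b\}$ otherwise. The claim is that
\begin{equation}\label{Equ:Err}
\begin{aligned}
h'(t)&\leq(1-\theta\varphi(r))h(t)+\theta\eta(r)\;,\\
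\xi(t)&\leq\theta\varphi(r)h(t)+\theta\eta(r)\;.
\end{aligned}
\end{equation}
Note that $h'\leq h$ and $\xi\leq\theta\sum_j\omega_jg_j$. For $r\leq a/\Lambda$, $\varphi(r)$ and all $g_j(t)$ vanish, by \eqref{Equ:Scale}. For $r>\Lambda b$, $\varphi(r)=0$ and
\begin{equation*}
\textstyle\sum_j\omega_jg_j(t)\leq r\sum_j\omega_jm_j(\lambda b)\leq\Gamma\lambda br=\eta(r)\;.
\end{equation*}
In the remaining range, a piece with $\ell_{j,i}(t)>0$ has its scale in $(2^{-l-1}r,2^{-l}r]$ for some $l\geq0$. Hence
\begin{equation*}
|c_{j,i}-\varphi(r)|\,\ell_{j,i}(t)\leq\frac{r}{\log\lambda}\sum_{l\geq0}(l+1)\,m_j(2^{-l}r)\;.
\end{equation*}
By \eqref{Equ:Slope}, these bounds sum over $j$ to at most $4\Gamma r^2/\log\lambda=\varepsilon r^2/2$. The weights $\omega$ add an error of at most $2^{-17}(2r)^2=\varepsilon r^2/2$. This proves \eqref{Equ:Err}, and so $G'\geq G-2\theta\eta$.

Since the origin minimizes $G$, pinning gives $G(t)\geq\mu r\min\{r,\Lambda b\}/2$ for $r\geq a/\Lambda$. It follows that $G'\geq G/2\geq0$ everywhere, and
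\begin{equation}\label{Equ:One}
G'(t)\geq\tfrac14\mu\,r\min\{r,\Lambda b\}\quad\text{for }r\geq a/\Lambda\;.
\end{equation}

\emph{Step 3: The new margin.} Let $\delta=\|t-t'\|\geq4a$ and $r=\max\{\|t\|,\|t'\|\}\geq\delta/2$. If $r\geq\min\{16\delta,b\}$, then \eqref{Equ:One} gives $G'(t)+G'(t')\geq2\mu\delta\min\{\delta,b/16\}$.

Otherwise, $\eta\leq\delta^2/64$ and $\varphi h\geq h-a^2/2$ on $\BB(0,r)$. Let $\bar t=(t+t')/2$. Since $\xi(t)+\xi(t')=2\xi(\bar t)$, \eqref{Equ:Err} implies
\begin{multline*}
G'(t)+G'(t')\geq G(t)+G(t')\\+\theta\bigl(h(t)+h(t')-2h(\bar t)-a^2-\delta^2/16\bigr)\;.
\end{multline*}
From $h=P-G$, it follows that $h(t)+h(t')-2h(\bar t)\geq\delta^2/4-G(t)-G(t')$. The right side is thus at least $\theta\delta^2/8=2\mu\delta^2$.\eop

\subsection{Splitting and Recursion}

Let $\nu$ be the sum, over all summands, of the number of distinct pieces minus one.

\begin{lemma}[one round]\label{The:Round}
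An instance with $\nu>0$ reduces with $O(\log^2(pM))$ queries to instances with $\nu'\leq(1-\frac1{2p})\nu$.
\end{lemma}

\pf Replace each piece by the largest piece of its summand with the same gradient. This keeps $G$ and lowers $f$ by a non-negative separable function. Call a summand \emph{active} if it still has at least two distinct pieces. If none is active, the proof is complete. Otherwise, let $\rho_j$ be the diameter of the set of gradients of summand $j$, and let $\rho>0$ be a median over the active summands. Put
\begin{equation*}
a=\rho/16\;,\quad b=640\,\Gamma^2Ma\;,\quad T=\lceil\log(1/\gamma)\rceil\;,
\end{equation*}
as well as $a_l=a/(16\Lambda)^l$ and $b_l=b\,(16\Lambda)^l$.

\emph{Step 1: Removing the middle scales.} By Lemma \ref{The:Pin}, reduce to $(2^{-T-4},a_T/\Lambda,\Lambda b_T)$-pinned instances. Apply Lemma \ref{The:Double} with $\theta=2^{-l}$ and the interval $[a_l,b_l]$, for $l=T,\dots,0$, centering anew each time. Each application supplies the hypothesis of the next. As $T$ and $\log(b_T/a_T)$ are $O(\log(2M))$, this takes $O(\log^2(pM))$ queries.

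In the last application, call a piece \emph{low} if its scale is below $a$, and \emph{high} if its scale is above $b$. All other pieces become zero, because $\theta=1$. From here on, $P$, $\Phi$, $f$, and $G$ refer to a resulting instance. By \eqref{Equ:One},
\begin{equation}\label{Equ:Far}
G(t)\geq b\|t\|/128\quad\text{for }\|t\|\geq b/2\;.
\end{equation}

\emph{Step 2: Splitting.} Let $L_{j,i}$ be the new piece $(j,i)$ if it is low, and zero otherwise. Define $H_{j,i}$ likewise for the high pieces. Put $L_s=\sum_jL_{j,s_j}$ and $H_s=\sum_jH_{j,s_j}$. By \eqref{Equ:Slope}, $\|\nabla L_s\|\leq\Gamma a$. Let $L_*$ minimize $\Phi$ among the $L_s$. With $\kappa=2\Gamma a$ and $W(s)=\kappa\sum_j\|\nabla H_{j,s_j}\|$, the formula for $\Phi$ gives
\begin{align*}
f(s)={}&\bigl[\Phi(L_s)-\Phi(L_*)\bigr]+\bigl[\Phi(L_*+H_s)-W(s)\bigr]\\
&+\bigl[W(s)-(\nabla L_s-\nabla L_*)\tp\nabla H_s\bigr]\;.
\end{align*}
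The third bracket is a sum of indicators of $\{s_j=i\}$, each multiplied by a non-negative separable function. So it lies in $\CK_1$. The first bracket is the value of an instance with the pieces $L_{j,i}$.

The second bracket is the value for the pieces $\tilde H_{j,i}=H_{j,i}+\kappa\|\nabla H_{j,i}\|$, with $L_*$ added to $\ell_0$. It must be checked that
\begin{equation}\label{Equ:Need}
\textstyle P(t)-L_*(t)-\sum_j\tilde H_{j,s_j}(t)\geq0\;.
\end{equation}
If no $\tilde H_{j,s_j}(t)$ is positive, this follows from $P-L_*\geq G$. By \eqref{Equ:Scale}, a positive term stems from a piece with scale in $(b,\|t\|+\kappa)$. Since $b\geq2\kappa$, then $\|t\|>b/2$, and all such scales are below $2\|t\|$. Use \eqref{Equ:Slope} for these pieces, and $L_*(t)\leq\Gamma a\|t\|$. The left side of \eqref{Equ:Need} is at least
\begin{equation*}
G(t)-\Gamma a\|t\|-2\kappa\Gamma\|t\|\geq\bigl(b/128-5\Gamma^2a\bigr)\|t\|\geq0\;,
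\end{equation*}
by \eqref{Equ:Far}. Hence one more query reduces to a \emph{low instance} and a \emph{high instance}.

\emph{Step 3: Counting.} No operation increases the number of distinct pieces of a summand, and a summand fixed in Lemma \ref{The:Pin} retains only one. Consider any other active summand. Lemma \ref{The:Double} subtracts from each gradient a point of $\theta$ times the convex hull of the gradients, and the result stays in this hull. The diameter is therefore multiplied by a factor in $[1-\theta,1]$. Since $\prod_{l\geq1}(1-2^{-l})>1/4$, it lies in $[\rho_j/4,\rho_j]$ before the last application.

If $\rho_j\geq\rho$, some piece then has $\|\nabla\ell\|\geq\rho/8$. Its scale is at least $a$, by Lemma \ref{The:Slope}, so it merges with the zero piece in the low instance. If $\rho_j\leq\rho$, all scales are at most $M\rho\leq b$, so only the zero piece remains in the high instance. In each of the two instances, at least half of the active summands have thus lost a piece. Each active summand contributes less than $p$ to $\nu$, and the claim follows.\eop

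\emph{\textbf{Proof of Theorem \ref{The:Cert}:}} Initially, $\nu<pM$. After at most $\lceil2p\ln(pM)\rceil$ rounds of Lemma \ref{The:Round}, every branch has $\nu=0$, and its value is a non-negative constant. The total number of queries along a branch is $O(p\log^3(pM))$.\eop

\section{Numerical Example}

Table \ref{Tab:Size} evaluates Theorems \ref{The:SOC} and \ref{The:Plane} for one containment in a disc. It uses $p=4$ and deadbeat horizons that occur in the example of \cite{Sch}. The planar formulation has four LMIs and $2p^2M(M-1)+12pM+4$ linear inequalities. The entries are formulation sizes; no computation times have been measured.

\begin{table}[h]
\centering
\begin{tabular}{|r||r|r|r|}
\hline
$M$ & Lorentz cones needed & LMI order & linear inequalities\\\hline\hline
3 & $64$ & 14 & 340\\\hline
10 & $1\,048\,576$ & 42 & 3\,364\\\hline
20 & $\approx1.1\cdot10^{12}$ & 82 & 13\,124\\\hline
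40 & $\approx1.2\cdot10^{24}$ & 162 & 51\,844\\\hline
\end{tabular}
\caption{Minimal number of Lorentz cones, compared with the planar semidefinite formulation\label{Tab:Size}}
\end{table}

\section{Conclusion}

For ellipsoidal constraints of dimension at least two, the factor $p^M$ in Online DRMPC depends on the class of conic programs that is used. An exact second-order cone formulation of the containment needs one cone for every combination of vertices. An exact semidefinite formulation needs only polynomial size in the plane, and quasi-polynomial size in $M$ for any fixed $n$ and $p$.

The lower bound concerns exact formulations that retain the vertices as variables. It does not apply to approximations or to algorithms that generate constraints as needed. The constant $C_n$ obtained here is very large, so Theorem \ref{The:SDP} is an asymptotic result. Whether polynomial size is attainable for $n\geq3$ remains open.

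\end{document}
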